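# Exact Minimax Bias for the Tail Index in the Exponential Regression Model under a Fixed Proportion of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index $\gamma$ can be estimated, for all three types of tail, from the log-ratios of the $k$ largest excesses in a sample of size $n$. Ghosh (2017) proposed to make this method robust through the density power divergence. This paper determines how robust any estimator based on these log-ratios can be, when $k\to\infty$, $k/n\to0$ and the outliers form a fixed proportion $\epsilon<1/2$ of $k$. For $\gamma$ in a compact interval and a known contamination level, we characterize all attainable continuous bounds on the asymptotic bias and obtain the exact minimax bias. The answer is given by a concentration function in closed form and is attained through moving sums of the log-ratios. A second estimator needs neither the interval nor the level. Under insertion of outliers, its extreme biases cannot be reduced at one tail index and level without being increased at another, and they are of order $\epsilon$ for small $\epsilon$. In contrast, at every generalized Pareto distribution and for every positive tuning parameter, inserted outliers can keep all roots of the density power divergence equation at a distance of larger order than $\epsilon$ from $\gamma$.

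**Keywords:** Extreme Value Theory · Minimax Bias · Exponential Regression Model · Concentration Function · Density Power Divergence

## 1 Introduction

Assessments of rare losses in insurance, finance and hydrology rest on the largest observations of a sample. A few wrong records can form a substantial part of these observations. A practitioner therefore needs to know how far such records can move an estimate, and how much of this movement is unavoidable.

In the usual framework, $X_1,\ldots,X_n$ are independent with a distribution $F$ in the maximum domain of attraction $\mathrm{MDA}(\gamma)$. The sign of the tail index $\gamma$ separates three classes:

1. the Fréchet class, $\gamma>0$, with power tails;
2. the Gumbel class, $\gamma=0$, containing the exponential and normal laws;
3. the Weibull class, $\gamma<0$, with a finite right end-point.

Matthys and Beirlant (2003) estimated $\gamma$ in all three classes through an exponential regression model (ERM) for the log-ratios of excesses. Ghosh (2017) replaced their likelihood by the density power divergence. He showed that the resulting minimum density power divergence estimator (MDPDE) has a bounded influence function under contamination of the log-ratios, and argued that this carries over to contamination of the observations. Related estimators for $\gamma>0$ are due to Minkah et al. (2023) and Mancer et al. (2025), while Bhattacharya et al. (2019) trim the Hill estimator. Jana et al. (2025) bound the breakdown point of the divergence method in regression with contaminated responses.

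Less is known about the best possible robustness. The minimax bounds of Drees (2001) concern uncontaminated samples. For the generalized Pareto model, Peng and Welsh (2001) and Juárez and Schucany (2004) gave robust estimators, and Ruckdeschel and Horbenko (2012) computed breakdown points. The closest optimality results are those of Dupuis (1999) and Ruckdeschel and Horbenko (2013). They optimize the influence function at a known threshold. They thus concern vanishing contamination and need finite Fisher information, that is, $\gamma>-1/2$.

For fixed contamination, the classical result is Huber's (1964) theorem on the minimax bias of the median. Donoho and Liu (1988) and He and Simpson (1993) bound the bias in general models through distances between model distributions.

The present paper solves the problem with fixed contamination exactly, for every real $\gamma$ and among all functions of the ERM responses. No second-order condition is needed. The main step is that the total variation distance between two generalized Pareto scale families equals the uniform distance between two explicit concentration functions, in the sense of Lévy (1937). These functions can be estimated directly from the responses. We also show that the MDPDE misses even the order of the optimal bias, so its robustness to bad responses does not transfer to bad observations.

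Our two-point arguments follow Huber (1964) and He and Simpson (1993). One of our estimators applies the shortest half to the log-excesses. As a scale statistic, the shortest half was studied by Rousseeuw and Leroy (1988), Grübel (1988) and Martin and Zamar (1993).

Section 2 fixes the model and the contamination. Section 3 contains the exact bound and the estimators. Section 4 treats the MDPDE, Section 5 gives numerical values, and Section 6 concludes. One longer proof is placed in the Appendix.

## 2 The Exponential Regression Model and Contamination of the Sample

Define
$$
h_\gamma(u)=\frac{u^{-\gamma}-1}{\gamma}\quad(u>0),\qquad \theta_\gamma(u)=\frac{\gamma}{1-u^\gamma}\quad(0<u<1).
$$
Here and below, the value at $\gamma=0$ is the limit. Note that $-(\log h_\gamma)'(u)=\theta_\gamma(u)/u$.

Let $G_\gamma$ be the generalized Pareto law, which is the law of $h_\gamma(U)$ for $U$ uniform on $(0,1)$. We have
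$$
h_\gamma(uv)-h_\gamma(v)=v^{-\gamma}h_\gamma(u). \tag{1}
$$
Hence, in a sample from $G_\gamma$, the $K$ excesses over the $(K+1)$th largest value form, given that value, a sample from a rescaled $G_\gamma$.

Throughout, $k\to\infty$ and $k/n\to0$. Fix $0\le a<1/2$ and $b\ge0$. A *contamination of level $(a,b)$* inserts at most $ak+o_P(k)$ arbitrary real numbers and deletes at most $bk+o_P(k)$ observations. It may depend on the sample and may be randomized. Level $(\epsilon,\epsilon)$ covers the *replacement* of $\epsilon k$ observations. Level $(\epsilon,0)$ is *insertion*, and contains the gross-error model for the $k$ largest values. Put
$$
\kappa=1-a+b,\qquad \Delta=\frac{a+b}{\kappa}<1.
$$
Thus $\Delta=2\epsilon$ for replacement and $\Delta=\epsilon/(1-\epsilon)$ for insertion.

Let $Z_1\ge Z_2\ge\cdots$ be the contaminated sample. The responses of the ERM are
$$
Y_j=j\log\frac{Z_j-Z_{k+1}}{Z_{j+1}-Z_{k+1}},\qquad j=1,\ldots,k-1,
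$$
with $Y_j=\infty$ if $Z_{j+1}=Z_{k+1}$. For clean data, the ERM treats them as independent exponential variables with means $\theta_\gamma(u_j)$, where $u_j=j/(k+1)$. Our proofs do not use this approximation.

By an *estimator* we mean a sequence of measurable functions of $(Y_1,\ldots,Y_{k-1})$. Apart from ties at the threshold, these are all the location and scale invariant functions of $Z_1,\ldots,Z_{k+1}$. They include the MDPDE and its bias-corrected version.

## 3 Optimally Robust Estimation of the Tail Index through the Concentration Function

### 3.1 The Concentration Function

Let $P_\gamma$ be the law of $\log h_\gamma(U)$. Its density on $\{1+\gamma e^x>0\}$ satisfies
$$
f_\gamma(x)=e^x(1+\gamma e^x)^{-1-1/\gamma},\qquad (\log f_\gamma)'(x)=\frac{1-e^x}{1+\gamma e^x}. \tag{2}
$$
A change of scale translates $P_\gamma$. It therefore preserves the concentration function
$$
C_\gamma(\ell)=\sup_x P_\gamma([x,x+\ell]),\qquad \ell>0.
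$$

The supremum is attained by a unique *modal interval*. For $\gamma>-1$ the density is continuous on $\mathbb R$ and strictly unimodal on its support, so it has the same positive value at both ends of this interval. For $\gamma\le-1$ the density is increasing on its support, and the interval ends at the right end-point.

Let $c_\gamma(\ell)>0$ be the density at the left end of the modal interval. It is continuous and decreasing in $\ell$. The modal intervals are nested, and on the difference of two of them the density lies between the corresponding values of $c_\gamma$. Hence $C_\gamma'=c_\gamma$, and $C_\gamma$ is concave and increases strictly from $0$ to $1$.

**Lemma 1.** *We have*
$$
C_\gamma(\ell)=\begin{cases}\left(1-e^{-\ell/(1+\gamma)}\right)^{1+1/\gamma}\left(1-e^{-\ell}\right)^{-1/\gamma},&\gamma>-1,\\[1mm] \left(1-e^{-\ell}\right)^{-1/\gamma},&\gamma\le-1.\end{cases} \tag{3}
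$$
*This function is smooth on $\mathbb R\times(0,\infty)$, has $\partial_\gamma C_\gamma<0$, and decreases from $1$ to $0$ as $\gamma$ runs over $\mathbb R$. Further, $\partial_\gamma C_\gamma(\ell)\to0$ as $\ell\to0$ or $\ell\to\infty$, locally uniformly in $\gamma$.*

**Proof:** Put $R=e^\ell$ and write the modal interval as $[\log y,\log (Ry)]$. If $\gamma\le-1$, then $Ry=-1/\gamma$ and (3) follows. If $\gamma>-1$ and $\gamma\ne0$, equality of the densities at the two ends gives
$$
\frac{1+\gamma Ry}{1+\gamma y}=R^{\gamma/(1+\gamma)},\qquad 1+\gamma y=\frac{1-R^{-1}}{1-R^{-1/(1+\gamma)}}.
$$
The interval has probability $(1+\gamma y)^{-1/\gamma}(1-R^{-1/(1+\gamma)})$, which is (3). The case $\gamma=0$ follows because $P_\gamma$ is continuous in total variation. The limits as $\gamma\to\pm\infty$ are read from (3).

Let $g(x)=x\log(1-e^{-\ell/x})$ for $x>0$ and $g(x)=0$ otherwise. This is smooth in $(x,\ell)$, and
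$$
\log C_\gamma(\ell)=\frac{g(1+\gamma)-g(1)}{\gamma}=\int_0^1g'(1+s\gamma)\,ds.
$$
For $x>0$ and $z=\ell/(2x)$ we have $g''(x)=-x^{-1}(z/\sinh z)^2$. Hence $C$ is smooth and
$$
\partial_\gamma C_\gamma=C_\gamma\int_0^1s\,g''(1+s\gamma)\,ds<0.
$$

Since $|g''(x)|\le\min(1/x,\mathrm{const}/\ell)$, this integral is $O(1/\ell)$ as $\ell\to\infty$ and $O(\log(1/\ell))$ as $\ell\to0$, uniformly in $\gamma$. Finally, $C_\gamma(\ell)\le C_{-M}(\ell)\le\ell^{1/M}$ whenever $M\ge1$ and $\gamma\ge-M$. This proves the last claim. $\square$

The next lemma is the source of all our exact results. Once two modal intervals are aligned, their common position is a Neyman–Pearson region for the two distributions.

**Lemma 2.** *Let $\gamma_1<\gamma_2$ and $\ell>0$. Write $C_i=C_{\gamma_i}(\ell)$ and $c_i=c_{\gamma_i}(\ell)$. Let $f_1=f_{\gamma_1}$, and let $f_2$ be the translate of $f_{\gamma_2}$ that has the same modal interval $I$ of length $\ell$. Then, almost everywhere,*
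$$
\frac{f_1}{c_1}\ge\frac{f_2}{c_2}\ \text{ on }I,\qquad \frac{f_1}{c_1}\le\frac{f_2}{c_2}\ \text{ outside }I. \tag{4}
$$
*Moreover,*
$$
\frac{c_1}{C_1}<\frac{c_2}{C_2},\qquad \frac{c_1}{1-C_1}>\frac{c_2}{1-C_2}. \tag{5}
$$

**Proof:** Let the translation be $\log\sigma$, and put $y=e^x$, $r=f_1/f_2$ and $\lambda=c_1/c_2$. On the common support, (2) gives
$$
(\log r)'(x)=\frac{y\,\{1+\gamma_2-\sigma(1+\gamma_1)-(\gamma_2-\gamma_1)y\}}{(1+\gamma_1y)(\sigma+\gamma_2y)}.
$$
So $r$ first increases strictly and then decreases strictly, where either part may be absent. It equals $\lambda$ at the left end of $I$.

*Case $\gamma_1>-1$.* Here $r=\lambda$ also at the right end of $I$. Thus $r>\lambda$ inside $I$, and $r<\lambda$ on the common support outside $I$. If the support of $f_2$ ended before that of $f_1$, then $r$ would tend to infinity there, which is impossible. So $f_1=0$ beyond the common support.

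*Case $\gamma_1\le-1<\gamma_2$.* The support of $f_1$ ends where $I$ ends. The density $f_1$ increases on $I$, while $f_2$ has equal values at its two ends. So the limit of $r$ at the right end exceeds $\lambda$. By unimodality, $r>\lambda$ inside $I$ and $r<\lambda$ to its left.

*Case $\gamma_2\le-1$.* Both supports end where $I$ ends. Then $r$ is proportional to $(1+\gamma_1y)^{1/\gamma_2-1/\gamma_1}$, which is strictly increasing.

This proves (4), with strict inequalities inside $I$ and to its left. Integration over $I$ and over its complement gives (5). $\square$

Define a distance between tail indices by
$$
d(\gamma_1,\gamma_2)=\max_{\ell>0}\,|C_{\gamma_1}(\ell)-C_{\gamma_2}(\ell)|. \tag{6}
$$

**Theorem 1.** *For all real $\gamma_1,\gamma_2$,*
$$
\min_{\sigma>0}\ \mathrm{TV}\big(G_{\gamma_1},\,G_{\gamma_2}(\cdot/\sigma)\big)=d(\gamma_1,\gamma_2),
$$
*where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.*

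**Proof:** Let $\gamma_1<\gamma_2$ and pass to logarithms. The modal interval of $P_{\gamma_1}$ has probability at most $C_{\gamma_2}(\ell)$ under every translate of $P_{\gamma_2}$. So the total variation distance is always at least $d$.

The function $C_{\gamma_1}-C_{\gamma_2}$ is positive and vanishes at $0$ and $\infty$. At a maximizer its derivative $c_1-c_2$ is zero. For the translate in Lemma 2 we then have $f_1\ge f_2$ on $I$ and $f_1\le f_2$ elsewhere. Their distance is therefore $C_1-C_2=d$. $\square$

### 3.2 Robustness: The Exact Bound

The sum $\sum_{r=i}^{j-1}Y_r/r$ telescopes to the difference between the $i$th and $j$th log-excesses. The empirical concentration function is therefore a function of the responses:
$$
\widehat C(\ell)=\frac1k\max\Big\{j-i+1:\ 1\le i\le j\le k,\ \sum_{r=i}^{j-1}\frac{Y_r}{r}\le\ell\Big\}.
$$
Contamination moves the threshold $Z_{k+1}$ as well as the excesses. The following lemma accounts for both.

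**Lemma 3.** *Let $F\in\mathrm{MDA}(\gamma)$. Under any contamination of level $(a,b)$, uniformly in $\ell>0$,*
$$
\kappa C_\gamma(\ell)-b-o_P(1)\le\widehat C(\ell)\le\kappa C_\gamma(\ell)+a+o_P(1).
$$

**Proof:** After an affine change of the data depending on $n$, the domain of attraction condition states that
$$
\frac nk\,P\big(X_1>h_\gamma(v)\big)\to v\qquad\text{for every }v>0
$$
(de Haan and Ferreira, 2006, Section 1.1). This change does not affect the responses.

Let $\nu_n$ put mass $1/k$ at each clean observation, and let $\nu$ be the atomless measure with $\nu(h_\gamma(v),\infty)=v$. Chebyshev's inequality and monotonicity give $\nu_n(J)-\nu(J)=o_P(1)$, uniformly over all intervals $J\subset[h_\gamma(2+b),\infty)$.

Put $z=Z_{k+1}$. At most $(1+b)k+o_P(k)$ clean observations exceed $z$, and at least $(1-a)k-o_P(k)$ are $\ge z$. So, with probability tending to one, $z=h_\gamma(v)$ for some $v\in(0,2+b)$.

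Fix an ordering of ties. Let $a'k$ count the inserted points among $Z_1,\ldots,Z_k$, and let $b'k$ count the deleted points above $z$. Only $o_P(k)$ clean observations equal $z$, so $v=1-a'+b'+o_P(1)$.

For a compact interval $I$, put $p=P_\gamma(I+\gamma\log v)$. By (1), the set $\{z+e^x:x\in I\}$ has $\nu$-measure $vp$. Up to a uniform $o_P(1)$, the proportion of contaminated log-excesses in $I$ thus lies between
$$
(1-a'+b')p-b'=p-a'p-b'(1-p)
$$
and
$$
(1-a'+b')p+a'=p+a'(1-p)+b'p.
$$
Since $a'\le a+o_P(1)$ and $b'\le b+o_P(1)$, it lies between $\kappa p-b-o_P(1)$ and $\kappa p+a+o_P(1)$. Take the supremum over intervals of length $\ell$. The result differs from $\widehat C(\ell)$ by at most $1/k$. $\square$

Let $\Gamma=[\gamma_*,\gamma^*]$ with $\gamma_*<\gamma^*$, and let $\beta_-,\beta_+$ be real functions on $\Gamma$. We say that an estimator $T$ *satisfies the bounds* $\beta_\pm$ at level $(a,b)$ if
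$$
\beta_-(\gamma)-o_P(1)\le T\le\beta_+(\gamma)+o_P(1)
$$
for every $\gamma\in\Gamma$, every $F\in\mathrm{MDA}(\gamma)$ and every contamination of that level.

**Theorem 2.** *Let $0\le a<1/2$, $b\ge0$ and $a+b>0$, and let $\beta_\pm$ be continuous. An estimator satisfying these bounds exists if and only if*
$$
\beta_-(\gamma')\le\beta_+(\gamma'')\quad\text{for all }\gamma',\gamma''\in\Gamma\text{ with }d(\gamma',\gamma'')\le\Delta. \tag{7}
$$
*Condition (7) remains necessary if the bounds are required only for $F=G_\gamma$.*

**Proof:** *Necessity.* Let $d(\gamma',\gamma'')\le\Delta$, and put
$$
N_a=\lfloor ak+k^{2/3}\rfloor,\qquad N_b=\lfloor bk+k^{2/3}\rfloor,\qquad K=k-N_a+N_b.
$$
For large $n$ we have $N_a+N_b\le K<n$, because $a<1/2$ and $k/n\to0$.

Take one sample from $G_{\gamma'}$ and one from $G_{\gamma''}$. By (1), each can be transformed affinely so that its $(K+1)$th largest value is $0$ and its $K$ excesses are independent draws from the corresponding law of an optimal pair in Theorem 1.

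Couple the excesses maximally, pair by pair. The number of unequal pairs is binomial with mean at most $K\Delta=(a+b)k+O(1)$. With probability tending to one it is at most $N_a+N_b$.

On this event, cover the unequal pairs by disjoint index sets $A$ and $B$ of sizes $N_a$ and $N_b$. In both samples delete the points indexed by $B$. For each index in $A$, insert into each sample the value from the other sample. Both operations are contaminations of level $(a,b)$.

The two samples now have the same $K-N_b+N_a=k$ excesses over the threshold $0$, and hence the same responses. Thus $\beta_-(\gamma')-o_P(1)\le T\le\beta_+(\gamma'')+o_P(1)$, which gives (7).

*Sufficiency.* Choose a compact interval $L\subset(0,\infty)$ outside which $C_{\gamma_*}-C_{\gamma^*}\le\Delta$. Define
$$
\begin{aligned}
\hat\gamma_1&=\min\{\gamma'\in\Gamma:\ \kappa C_{\gamma'}-b\le\widehat C\text{ on }L\},\\
\hat\gamma_2&=\max\{\gamma'\in\Gamma:\ \widehat C\le\kappa C_{\gamma'}+a\text{ on }L\},
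\end{aligned}
$$
with $\min\emptyset=\gamma^*$ and $\max\emptyset=\gamma_*$. Put $\widehat\Gamma=[\hat\gamma_1,\max(\hat\gamma_1,\hat\gamma_2)]$.

If $\hat\gamma_1<\hat\gamma_2$, both defining sets are nonempty. Then $C_{\hat\gamma_1}-C_{\hat\gamma_2}\le\Delta$ on $L$ by subtraction, and outside $L$ by monotonicity. So any two points of $\widehat\Gamma$ are at $d$-distance at most $\Delta$. By (7), the estimator
$$
T=\tfrac12\Big(\max_{\widehat\Gamma}\beta_-+\min_{\widehat\Gamma}\beta_+\Big)
$$
lies in $[\beta_-(\gamma'),\beta_+(\gamma')]$ for every $\gamma'\in\widehat\Gamma$.

For each $\eta>0$, the differences $C_\gamma-C_{\gamma+\eta}$ and $C_{\gamma-\eta}-C_\gamma$ are bounded away from zero on $L$. Lemma 3 therefore gives $\hat\gamma_1\le\gamma+o_P(1)$ and $\hat\gamma_2\ge\gamma-o_P(1)$. So $\widehat\Gamma$ contains a point $\gamma+o_P(1)$, and continuity of $\beta_\pm$ completes the proof. $\square$

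The *minimax bias* $M(\Gamma;a,b)$ is the infimum of the constants $M$ for which some estimator satisfies the bounds $\gamma\pm M$.

**Corollary 1.** *At the levels $(a,b)$ of Theorem 2,*
$$
M(\Gamma;a,b)=\tfrac12\max\big\{|\gamma'-\gamma''|:\ \gamma',\gamma''\in\Gamma,\ d(\gamma',\gamma'')\le\Delta\big\},
$$
*and the midpoint of $\widehat\Gamma$ attains it. As $\Delta\to0$,*
$$
M(\Gamma;a,b)\sim\frac\Delta2\max_{\gamma\in\Gamma}s(\gamma),\qquad s(\gamma)=\frac1{\max_\ell|\partial_\gamma C_\gamma(\ell)|}.
$$
*For $\gamma\le-1$ we have $s(\gamma)=e|\gamma|$.*

**Proof:** The first assertion is Theorem 2 with $\beta_\pm(\gamma)=\gamma\pm M$.

By Lemma 1, the map $\gamma\mapsto\partial_\gamma C_\gamma$ is continuous in the uniform norm. Hence $s$ is continuous, and $d(\gamma',\gamma'')\sim|\gamma'-\gamma''|/s(\gamma')$ uniformly on $\Gamma$ as $\gamma'-\gamma''\to0$. By compactness, $d(\gamma',\gamma'')\to0$ forces $\gamma'-\gamma''\to0$. This gives the expansion.

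For $\gamma\le-1$, (3) gives $|\partial_\gamma C_\gamma|=C_\gamma\log(1/C_\gamma)/|\gamma|$, whose maximum is $1/(e|\gamma|)$. $\square$

**Remark 1.** The lower bound extends to arbitrary functions of the whole sample if $F$ may depend on $n$. Give mass $\kappa k/n$ to either law of the optimal pair, and the remaining mass to the uniform law on $(-1,0)$. Under maximal coupling, the two samples differ in at most $N_a+N_b$ places with probability tending to one. The operation in the proof of Theorem 2 then makes them identical.

### 3.3 An Estimator for an Unknown Contamination Level

The preceding estimator uses $\Gamma$ and $(a,b)$. We now remove both. With $k_0=\lfloor k/2\rfloor$, put
$$
\widehat W=\min_{1\le i\le k-k_0}\ \sum_{r=i}^{i+k_0-1}\frac{Y_r}{r}.
$$
This is the length of the shortest half of the log-excesses. Define $\hat\gamma_S$ as the unique solution of
$$
C_{\hat\gamma_S}(\widehat W)=\tfrac12,
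$$
with $\hat\gamma_S=0$ if $\widehat W\in\{0,\infty\}$.

Let $\ell_\gamma$ be the inverse of $C_\gamma$. By Lemma 1, $\gamma\mapsto\ell_\gamma(1/2)$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. So finite numbers $B_-\le\gamma\le B_+$ are defined by
$$
\ell_{B_-}(\tfrac12)=\ell_\gamma\Big(\frac{1/2-a}{\kappa}\Big),\qquad \ell_{B_+}(\tfrac12)=\ell_\gamma\Big(\frac{1/2+b}{\kappa}\Big). \tag{8}
$$
At level $(\epsilon,0)$ we write them as $B_\pm(\gamma,\epsilon)$.

For any estimator $T$, let $B_+^T(\gamma,\epsilon)$ be the infimum of the numbers $\beta$ such that $T\le\beta+o_P(1)$ for all $F\in\mathrm{MDA}(\gamma)$ and all contaminations of level $(\epsilon,0)$. Define the lower limit $B_-^T(\gamma,\epsilon)$ symmetrically.

**Theorem 3.**

(i) *For every real $\gamma$, every $F\in\mathrm{MDA}(\gamma)$ and every contamination of level $(a,b)$ with $a<1/2$,*
$$
B_--o_P(1)\le\hat\gamma_S\le B_++o_P(1).
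$$

(ii) *For every $(\gamma_1,\epsilon_1)\in\mathbb R\times(0,1/2)$ there is a pair $(\gamma_2,\epsilon_2)$ in the same set such that*
$$
B_+(\gamma_1,\epsilon_1)=B_-(\gamma_2,\epsilon_2)
$$
*and*
$$
B_+^T(\gamma_1,\epsilon_1)\ge B_-^T(\gamma_2,\epsilon_2)\quad\text{for every estimator }T.
$$
*Conversely, every $(\gamma_2,\epsilon_2)$ in this set has such a partner $(\gamma_1,\epsilon_1)$.*

*Consequently, under insertion the limits $B_\pm$ are exact for $\hat\gamma_S$. An estimator that improves one of them at some pair is strictly worse at the partner of that pair.*

**Proof:** (i) We have $\widehat W\le\ell$ exactly when $\widehat C(\ell)\ge(k_0+1)/k$. By Lemma 3, the probability of this event tends to $0$ if $\kappa C_\gamma(\ell)+a<1/2$. It tends to $1$ if $\kappa C_\gamma(\ell)-b>1/2$. Now use (8).

(ii) Put $\gamma_0=B_+(\gamma_1,\epsilon_1)>\gamma_1$ and $\ell=\ell_{\gamma_0}(1/2)$. Consider the continuous functions
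$$
r_-(\gamma)=\frac{c_\gamma(\ell)}{C_\gamma(\ell)},\qquad r_+(\gamma)=\frac{c_\gamma(\ell)}{1-C_\gamma(\ell)}.
$$
They agree at $\gamma_0$. By (5), the first is strictly increasing and the second is strictly decreasing.

Concavity gives $c_\gamma(\ell)\le2\{C_\gamma(\ell)-C_\gamma(\ell/2)\}/\ell$, which tends to zero as $\gamma\to\pm\infty$. Hence $r_-(-\infty)=r_+(\infty)=0$. The equation $r_-(\gamma_1)=r_+(\gamma_2)$ therefore defines a bijection between $\gamma_1<\gamma_0$ and $\gamma_2>\gamma_0$.

Take this $\gamma_2$ and use the notation of Lemma 2. By (8), $(1-\epsilon_1)C_1=1/2$. Define $\epsilon_2\in(0,1/2)$ by $(1-\epsilon_2)(1-C_2)=1/2$. Then $B_-(\gamma_2,\epsilon_2)=\gamma_0$ and $(1-\epsilon_1)c_1=(1-\epsilon_2)c_2$. The same construction can start from $(\gamma_2,\epsilon_2)$.

By (4), the function
$$
q=\max\{(1-\epsilon_1)f_1,\ (1-\epsilon_2)f_2\}
$$
has mass $1/2$ on $I$ and mass $1/2$ outside $I$. It is thus a probability density, and $q=(1-\epsilon_i)f_i+\epsilon_iq_i$ for some densities $q_1,q_2$.

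For $i=1,2$, take a sample from $G_{\gamma_i}$ and an independent binomial$(k,\epsilon_i)$ variable $N$. Use the $(k-N+1)$th largest observation as threshold. After rescaling, its $k-N$ log-excesses are independent with density $f_i$. Insert $N$ independent points whose log-excesses have density $q_i$.

This is a contamination of level $(\epsilon_i,0)$, and the $k$ log-excesses form a sample from $q$. The responses have the same law for $i=1$ and $i=2$. Hence $B_-^T(\gamma_2,\epsilon_2)\le B_+^T(\gamma_1,\epsilon_1)$. The final assertions follow from this inequality and (i). $\square$

Differentiating (8) gives $B_\pm(\gamma,\epsilon)=\gamma\pm s_S(\gamma)\epsilon+O(\epsilon^2)$, with the finite gross-error sensitivity
$$
s_S(\gamma)=\frac{1}{2\,|\partial_\gamma C_\gamma(\ell)|}\bigg|_{\ell=\ell_\gamma(1/2)}. \tag{9}
$$
For $\gamma\le-1$ this equals $|\gamma|/\log2$.

**Remark 2.** These limits can be kept without losing asymptotic efficiency at a fixed $G_\gamma$. For clean data from $G_\gamma$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_\ell|\widehat C-C_\gamma|=O_P(k^{-1/2})$, so $\hat\gamma_S$ is $\sqrt k$-consistent. Clip any other $\sqrt k$-consistent estimator to the interval $\hat\gamma_S\pm k^{-1/4}$. The result has the limits of Theorem 3. On clean data from $G_\gamma$ it equals the unclipped estimator with probability tending to one.

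## 4 On the Robustness of the Minimum Density Power Divergence Estimator

For $\alpha>0$, the objective function of Ghosh (2017) is
$$
H_k(\gamma)=\frac1{k-1}\sum_{j=1}^{k-1}\theta_\gamma(u_j)^{-\alpha}\Big\{\frac1{1+\alpha}-\frac{1+\alpha}{\alpha}e^{-\alpha Y_j/\theta_\gamma(u_j)}\Big\}.
$$
Its estimating equation can be written as
$$
S(\gamma):=\frac1k\sum_{j=1}^{k-1}w_\gamma(u_j)\,\psi\Big(\frac{Y_j}{\theta_\gamma(u_j)}\Big)=0,\qquad w_\gamma=\theta_\gamma^{-\alpha}\,\partial_\gamma\log\theta_\gamma, \tag{10}
$$
where $\psi(y)=(y-1)e^{-\alpha y}+\alpha/(1+\alpha)^2$.

We allow any $\alpha\ge0$ in the weights and more general scores. Put $\Lambda(x)=E\,\psi(x\xi)$, where $\xi$ is standard exponential, and assume:

**(S)** $\psi$ is continuously differentiable on $[0,\infty)$, both $\psi(y)$ and $y\psi'(y)$ are bounded, $\psi(0)\ne0$, $\Lambda(1)=0$ and $\Lambda'(1)\ne0$.

The MDPDE satisfies (S) for every $\alpha>0$, with $\Lambda'(1)=(1+\alpha^2)/(1+\alpha)^3$.

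**Theorem 4.**

(i) *Let $\alpha>0$ and $3\le k<n$. If one copy of the maximum is inserted into a sample of distinct values, then $H_k(\gamma)\to-\infty$ as $\gamma\to-\infty$.*

(ii) *Let $F=G_\gamma$ and $\alpha\ge0$, and assume (S). Define*
$$
\rho(\epsilon)=\begin{cases}\epsilon\log(1/\epsilon),&\gamma>0,\\ \epsilon\log^{2+\alpha}(1/\epsilon),&\gamma=0,\\ \epsilon^{1+\alpha\gamma}\log(1/\epsilon),&\gamma<0,\ \alpha\gamma>-1,\\ 1/\log(1/\epsilon),&\alpha\gamma=-1,\\ 1,&\alpha\gamma<-1.\end{cases}
$$
*There are $c,\epsilon_0>0$, depending only on $\gamma,\alpha,\psi$, with the following property. For each $\epsilon\in(0,\epsilon_0)$, one can insert $\lfloor\epsilon k\rfloor$ points so that, with probability tending to one, (10) has no root within $c\rho(\epsilon)$ of $\gamma$.*

**Proof:** (i) After the insertion $Y_1=0$. Since $\theta_\gamma(u)$ increases in $u$,
$$
(k-1)H_k(\gamma)\le-\Big(\frac{1+\alpha}{\alpha}-\frac1{1+\alpha}\Big)\theta_\gamma(u_1)^{-\alpha}+(k-2)\,\theta_\gamma(u_2)^{-\alpha}.
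$$
As $\gamma\to-\infty$, we have $\theta_\gamma(u_1)\to0$ and $\theta_\gamma(u_1)/\theta_\gamma(u_2)\sim2^\gamma\to0$. The right side thus tends to $-\infty$.

Part (ii) is proved in Appendix A. $\square$

In every case $\rho(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. So the MDPDE has infinite gross-error sensitivity with respect to the observations, however its root is selected.

This is compatible with Ghosh's bounded influence function for the responses. Inserting $m$ large values shifts every rank and brings a factor $j/(j-m)$ into each later response. A bounded score does not suppress these many small changes. For $\gamma\le0$, the first responses also have unbounded weights.

## 5 Numerical Illustrations

The values in this section are rounded evaluations of (3), (6) and (9). No proof depends on them.

The distances between three familiar tails are
$$
d(-1,0)=\max_{R>1}\,(1-R^{-1})\big(1-R^{-1/(R-1)}\big)\approx0.282
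$$
and
$$
d(0,1)=\max_{R>1}\Big\{(1-R^{-1})R^{-1/(R-1)}-\frac{\sqrt R-1}{\sqrt R+1}\Big\}\approx0.180.
$$
Thus replacement of $14.2\%$ of the $k$ largest values can make uniform and exponential tails indistinguishable from the responses. Replacement of $9.0\%$ does the same for an exponential tail and a tail with $\gamma=1$. Both are below the $15\%$ used in the simulations of Ghosh (2017). Good performance at that level must therefore depend on the kind of contamination simulated.

Table 1 compares the bias per unit of $\epsilon$ under a small proportion of insertions. At these tail indices, $\hat\gamma_S$ is within about $12\%$ of the local minimax value.

**Table 1.** Bias per unit of contamination under insertion, as $\epsilon\to0$.

| $\gamma$ | $-2$ | $-1$ | $-1/2$ | $0$ | $1$ |
|---|---|---|---|---|---|
| Local minimax value $s(\gamma)/2$ | 2.72 | 1.36 | 1.59 | 2.18 | 3.41 |
| $\hat\gamma_S$ | 2.89 | 1.44 | 1.66 | 2.39 | 3.82 |
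| MDPDE, any $\alpha>0$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## 6 Conclusion

For estimators based on the ERM responses, the distance (6) determines exactly which continuous bias bounds are attainable on a compact range of tail indices at a known contamination level. When the level is unknown, the shortest half of the log-excesses gives bias limits that cannot be uniformly improved under insertion. Both estimators cover all three types of tail under the domain of attraction condition alone.

Bounding the score in (10) does not give a bias of the optimal order. Moving sums of the responses do, because they count observations in an interval and each outlier changes such a count by at most one. Our results concern the asymptotic bias; the limiting distributions of the estimators under contamination are not derived here.

## Appendix A: Proof of Theorem 4(ii)

Write $t=\log(1/u)$. Since $1/\theta_\gamma(u)=\int_0^te^{-\gamma s}ds$, the quantity $\mu=\partial_\gamma\log\theta_\gamma(u)$ is the mean of the law on $(0,t)$ with density proportional to $e^{-\gamma s}$. The variance of this law is $-\partial_\gamma\mu$. Hence $0<\mu\le t$ and $|\partial_\gamma\mu|\le t\mu$. By (S), uniformly in $y\ge0$,
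$$
w_\gamma(u)\le t^{1+\alpha}u^{\alpha\min(\gamma,0)},\qquad \big|\partial_\gamma\{w_\gamma\,\psi(y/\theta_\gamma)\}\big|\le\mathrm{const}\cdot t\,w_\gamma. \tag{11}
$$
As $u\to0$,
$$
w_\gamma(u)\sim\begin{cases}\gamma^{-1-\alpha},&\gamma>0,\\ t^{1+\alpha}/2,&\gamma=0,\\ |\gamma|^{-\alpha}\,t\,u^{\alpha\gamma},&\gamma<0.\end{cases} \tag{12}
$$

Suppose $\alpha\gamma>-1$. On a fixed neighbourhood of $\gamma$, the derivative in (11) is bounded by a decreasing integrable function of $u$. So $S$ is Lipschitz there, with a constant independent of $k$ and the data. In this case it suffices to make $|S(\gamma)|$ at least a constant multiple of $\rho(\epsilon)$.

Let $m=\lfloor\epsilon k\rfloor$. We always insert $m$ points at or above the sample maximum. Their positions can be chosen to give $Y_1,\ldots,Y_m$ any values in $[0,\infty)$. The other responses do not depend on this choice.

**Case 1: $\gamma<0$ and $\alpha\gamma>-1$.** Since $\Lambda(1)=0$, there is a $y_0$ with $\psi(y_0)=0$. Compare the choices $Y_j=0$ and $Y_j=y_0\theta_\gamma(u_j)$ for all $j\le m$. The two values of $S(\gamma)$ differ by
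$$
\frac{\psi(0)}{k}\sum_{j\le m}w_\gamma(u_j)\longrightarrow\psi(0)\int_0^\epsilon w_\gamma(u)\,du.
$$
By (12), this limit has order $\rho(\epsilon)$. Use the choice with the larger $|S(\gamma)|$.

**Case 2: $\gamma\ge0$.** Here the positions of the inserted points do not matter. The $K=k-m$ clean excesses are proportional to $h_\gamma(U_i)$, where $U_1<\cdots<U_K$ are uniform order statistics. By Rényi's representation, the variables $\xi_i=i\log(U_{i+1}/U_i)$ are independent standard exponentials. For $1\le i<K$, the mean value theorem gives
$$
Y_{m+i}=\frac{m+i}{i}\,\theta_\gamma(U_i^*)\,\xi_i,\qquad U_i^*\in[U_i,U_{i+1}].
$$
Put
$$
u'=\frac{u-\epsilon}{1-\epsilon},\qquad r_\epsilon(u)=\frac{u}{u-\epsilon}\,\frac{\theta_\gamma(u')}{\theta_\gamma(u)}.
$$

We have $\max_i|U_i-i/K|=o_P(1)$. So the logarithms of $Y_j/\theta_\gamma(u_j)$ and $r_\epsilon(u_j)\xi_{j-m}$ differ by $o_P(1)$, uniformly for $u_j$ in compact subsets of $(\epsilon,1)$. The score is bounded and is Lipschitz in $\log y$, and $w_\gamma$ is bounded on $[\epsilon,1)$. Chebyshev's inequality therefore gives
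$$
\frac1k\sum_{j>m}w_\gamma(u_j)\,\psi\Big(\frac{Y_j}{\theta_\gamma(u_j)}\Big)\ \xrightarrow{P}\ \int_\epsilon^1w_\gamma(u)\,\Lambda(r_\epsilon(u))\,du. \tag{13}
$$

The derivative of $\log\theta_\gamma(v)$ with respect to $\operatorname{logit}v$ is $\eta(v)=(1-v)v^\gamma\theta_\gamma(v)$. It lies in $[0,1]$, because $1/\theta_\gamma(v)=\int_v^1s^{\gamma-1}ds\ge v^\gamma(1-v)$. It tends to zero as $v\to0$. Also $\operatorname{logit}u-\operatorname{logit}u'=\log\{u/(u-\epsilon)\}$. Hence, for some $\tilde u\in(u',u)$,
$$
\log r_\epsilon(u)=\{1-\eta(\tilde u)\}\log\frac{u}{u-\epsilon}.
$$

The function $\Lambda(x)=x^{-1}\int_0^\infty\psi(y)e^{-y/x}dy$ is smooth. So, uniformly for $u\ge2\epsilon$,
$$
\Lambda(r_\epsilon(u))=\Lambda'(1)\{1-\eta(\tilde u)\}\frac\epsilon u+O\Big(\frac{\epsilon^2}{u^2}\Big).
$$
By (12), the range $u<2\epsilon$ (including the inserted points) and the quadratic remainder contribute $O(\epsilon\,w_\gamma(\epsilon))=o(\rho(\epsilon))$. The integral $\int w_\gamma(u)\,du/u$ diverges at zero, where $\eta$ vanishes. As $\epsilon\to0$, the remaining part of (13) is therefore
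$$
\{\Lambda'(1)+o(1)\}\,\epsilon\int_{2\epsilon}^1\frac{w_\gamma(u)}{u}\,du,
$$
which has order $\rho(\epsilon)$.

**Case 3: $\alpha\gamma\le-1$.** Take $Y_1=\cdots=Y_m=0$. Uniformly for $\gamma'\in[\gamma-1,-1/(2\alpha)]$, the ratio $w_{\gamma'}(u)/(t\,u^{\alpha\gamma'})$ is bounded above on $(0,1)$ and bounded away from zero on $(0,1/2]$. With $t_j=\log(1/u_j)$, there are thus constants $D_1,D_2>0$, independent of $\epsilon<1/2$, such that
$$
|S(\gamma')|\ge\frac{D_1}{k}\sum_{j\le m}t_ju_j^{\alpha\gamma'}-\frac{D_2}{k}\sum_{j>m}t_ju_j^{\alpha\gamma'}. \tag{14}
$$
For fixed $\epsilon$ and $\gamma'\in[\gamma-1,-1/\alpha]$, the first term diverges uniformly and the second stays bounded.

Now put $A=\log(1/\epsilon)$ and $\tau=c_0/A\le1/2$, and let $-1\le\alpha\gamma'\le-1+\tau$. Uniformly on this range, the right side of (14) is at least
$$
D_1\int_0^\epsilon t\,u^{\tau-1}du-D_2\int_\epsilon^1\frac tu\,du-o(1)\ \ge\ A^2\Big(\frac{D_1e^{-c_0}}{c_0^2}-\frac{D_2}{2}\Big)-o(1).
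$$
This is positive for a small constant $c_0$ and large $k$. So (10) has no root in $[\gamma-1,\,-1/\alpha+c_0/(\alpha A)]$. This proves the last two cases of the theorem. $\square$
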